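\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\D{{\mathcal D}}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\<{\langle}
\def\>{\rangle}
\def\bt{\beta}
\def\la{\lambda}
\def\ga{\gamma}
\def\ka{\kappa}
\def\tr{\operatorname{tr}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Optimal dictionaries for descent in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The guaranteed rate of greedy descent along a dictionary in a
$d$-dimensional Banach space is governed by the radius $\bt$ of the largest
ball inside the symmetric convex hull of the dictionary. We find how large
$\bt$ can be made, in the least favorable space, by a dictionary of
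polynomial cardinality. For spaces with modulus of smoothness of power type
$q\in[1,2]$ the order is $(\ln d)^{1-1/q}d^{-1/2}$. For $q>1$ we also find
the order of the best guaranteed gain of one descent step. The case $q=1$
shows that Barvinok's bound $O(\sqrt d)$ for approximation of symmetric
convex bodies by polytopes with polynomially many vertices is sharp, so the
Euclidean ball is not the hardest body. Finally, we follow $\bt$ down to
dictionaries that are only slightly larger than a basis. For $N$ elements,
$d+d^{2/3}(\ln d)^{1/3}\le N\le d^a$, its worst-case order is
$((N-d)/(Nd))^{1/2}$.
\end{abstract}

\section{Introduction. Known and new results}

{\bf 1.1. The problem setting.}
Let $X$ be the space $\R^d$ with a norm $\|\cdot\|$ and unit ball $B_X$. A
dictionary is a subset $\D$ of $B_X$ that spans $X$. We write $A_1(\D)$ for
the convex hull of $\{\pm g: g\in\D\}$ and $\|\cdot\|_{A_1(\D)}$ for the norm
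with this unit ball. In dictionary descent the elements of $\D$ take the
place of the coordinate directions. Temlyakov \cite{T1} estimated the speed
of such methods in terms of
$$
\bt(\D,X):=\min_{\|F\|_{X^*}=1}\ \max_{g\in\D}|F(g)|.
$$
By the separation theorem, $\bt=\bt(\D,X)$ is the largest number such that
$\bt B_X\subset A_1(\D)$.

We recall two of his estimates. First, for a convex function with a bounded
level set and with smoothness of power type $q\in(1,2]$, greedy minimization
has error at most $C\bt^{-q}m^{1-q}$ after $m$ steps
(\cite{T1}, Theorem 3.1). Second, let ${\mathcal X}(d,q,\ga)$ be the class of
$d$-dimensional spaces with
$$
\rho(u):=\sup_{\|x\|=\|y\|=1}\frac{\|x+uy\|+\|x-uy\|}{2}-1\le\ga u^q .
$$
Measure the guaranteed gain of one step by
$$
\Delta(\D,X):=1-\sup_{\|f\|=1}\ \inf_{g\in\D,\,\la\in\R}\|f-\la g\|.
$$
Descent with exact line search reduces the norm of the residual at least as
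fast as $(1-\Delta)^m$. For $X\in{\mathcal X}(d,q,\ga)$, $q>1$, inequality
(2.6) of \cite{T1} says that
\be\label{1.1}
\Delta(\D,X)\ge c(q,\ga)\bt(\D,X)^{q'},\qquad q':=q/(q-1).
\ee

A larger dictionary gives better constants, but each step has to search
through it. The compromise proposed in \cite{T1} is to allow cardinality
polynomial in $d$. Thus we are interested in
$$
\bt(N,X):=\sup_{|\D|\le N}\bt(\D,X),\qquad
\Delta(N,X):=\sup_{|\D|\le N}\Delta(\D,X),
$$
and in the value that can be secured in every space,
$$
\bt_d(N):=\inf_{\dim X=d}\bt(N,X).
$$

{\bf 1.2. Known results.}
In the Euclidean space $\bt(d^a,\ell_2^d)\asymp(\ln d/d)^{1/2}$ for fixed
$a>1$. This is classical in convex geometry; Theorems 2.4 and 2.5 of
\cite{T1} derive bounds of this kind from coverings.

For general spaces Barvinok \cite{Ba} proved that
$\bt_d(d^a)\ge c(a/d)^{1/2}$ for $a\ge2$ and large $d$. In other words, every
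symmetric convex body can be approximated within the factor $O(\sqrt d)$ by a
polytope with polynomially many vertices. The Euclidean ball shows that the
factor $\sqrt{d/\ln d}$ is needed. To our knowledge no harder symmetric body
was known; see \cite{Ba}, \cite{HR}, and the recent proof of Barvinok's bound
by Milo \cite{Mi}. Litvak, Rudelson and Tomczak-Jaegermann \cite{LRT}
obtained the same lower bound $\sqrt{d/\ln d}$ for approximation by
projections of polytopes with polynomially many facets.

For $X\in{\mathcal X}(d,q,\ga)$, $q>1$, coverings of $B_X$ by polynomially
many balls of radius $1-cd^{-q'/2}$ are discussed in \cite{T2}. Comparison of
volumes rules out only radii below $1-Cd^{-1}\ln d$.

When $N=d$ the number $\bt(d,X)^{-1}$ is the Banach--Mazur distance from $X$
to $\ell_1^d$. Friedland, Naor and Youssef \cite{FNY} proved that
$\bt_d(d)\ge cd^{-2/3}$. Bounds in the other direction were obtained in
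\cite{Sz1}, \cite{Ti}, \cite{Fr}, \cite{Hm}, and the survey \cite{LS} reports
that this case is settled up to a power of $\ln d$. A space without a good
basis may, however, still have a good redundant dictionary.

\medskip
{\bf 1.3. Main results.}
Since $\rho(u)\le u$ always holds, the class ${\mathcal X}(d,1,1)$ consists
of all $d$-dimensional spaces.

\begin{Theorem}\label{T1.1}
Let $1\le q\le2$, $\ga\ge1/q$ and $a>1$. Then for all large $d$
\be\label{1.2}
\inf_{X\in{\mathcal X}(d,q,\ga)}\bt(d^a,X)\asymp
\frac{(\ln d)^{1-1/q}}{\sqrt d}.
\ee
If $q>1$, then also
\be\label{1.3}
\inf_{X\in{\mathcal X}(d,q,\ga)}\Delta(d^a,X)\asymp\frac{\ln d}{d^{q'/2}}.
\ee
The constants depend only on $q,\ga,a$.
\end{Theorem}

Thus the benefit of polynomial redundancy is determined by the smoothness of
the space. Without smoothness, $d^a$ elements may be only a constant factor
better than $2d$ elements. This phenomenon persists for a much richer class
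of approximants.

\begin{Theorem}\label{T1.2}
For every $a\ge1$ and every large $d$ there is a symmetric convex body
$K\subset\R^d$ with the following property. If $P$ is an affine image of a
polytope with at most $d^a$ facets and $K\subset P\subset x+\Lambda K$, then
$\Lambda\ge c\sqrt d/a$, where $c>0$ is absolute.
\end{Theorem}

By Barvinok's theorem the order $\sqrt d$ is sharp. Our last theorem describes
how the gain develops as elements are added to a basis.

\begin{Theorem}\label{T1.3}
Let $d\ge2$ and $d+d^{2/3}(\ln d)^{1/3}\le N\le d^a$. Then, with an absolute
constant $C$,
$$
\left(\frac{N-d}{Nd}\right)^{1/2}\le\bt_d(N)\le
Ca\left(\frac{N-d}{Nd}\right)^{1/2}.
$$
\end{Theorem}

This is the order of the Welch bound for the coherence of $N$ unit vectors in
$\R^d$. By \cite{FNY} the upper bound fails for $N-d=o(d^{2/3})$, so the
restriction on $N-d$ is necessary up to the logarithmic factor.

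We do not determine the dependence on $a$. For $\sqrt d\,\bt_d(d^a)$ it lies
between $\sqrt a$ and $a$. Proposition \ref{P3.2} shows that this remaining
question amounts to the logarithmic gap in Alon's rank bound \cite{Al}.

Incoherent systems are used in \cite{T1} and \cite{T2} as good dictionaries.
We use them to build spaces in which every dictionary is bad. Section 2
contains the constructions of dictionaries, and Sections 3--5 contain the
constructions of spaces. Throughout, $|\cdot|$ and $\<\cdot,\cdot\>$ are the
Euclidean norm and inner product, $\|\cdot\|_F$ is the Frobenius norm, and
$\preceq$ is the usual order on symmetric matrices.

\section{Construction of good dictionaries}

{\bf 2.1. Arbitrary spaces.}
The following maximal volume argument is known (see \cite{MO}, \cite{BMV}).

\begin{Lemma}\label{L2.1}
For any $X$ and $N\ge d$ there are $g_1,\dots,g_N\in B_X$ such that every
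$x\in B_X$ has a representation $x=\sum_jc_jg_j$ with
$\sum_jc_j^2\le d/(N-d+1)$.
\end{Lemma}
\begin{proof}
Choose the $g_j$ to maximize $\det S$, where $S:=\sum_jg_jg_j^T$. For
$x\in B_X$ put $S_1:=S+xx^T$. The $N+1$ numbers $\<S_1^{-1}y,y\>$, where
$y=g_1,\dots,g_N,x$, add up to $d$. Deleting $y$ multiplies $\det S_1$ by
$1-\<S_1^{-1}y,y\>$, so the smallest of these numbers belongs to $x$. With
$h:=\<S^{-1}x,x\>$ this gives $h/(1+h)\le d/(N+1)$, that is,
$h\le d/(N-d+1)$. The coefficients $c_j:=\<S^{-1}x,g_j\>$ represent $x$, and
$\sum_jc_j^2=h$.
\end{proof}

By the Cauchy inequality $\sum_j|c_j|\le(Nd/(N-d+1))^{1/2}$. This proves the
lower bound in Theorem \ref{T1.3} and, for $q=1$, the lower bound in
(\ref{1.2}).

\medskip
{\bf 2.2. Smooth spaces.}
We use two standard facts. A space from ${\mathcal X}(d,q,\ga)$ has type $q$
(see \cite{Pi1}). Hence the expected norm of a sum of $n$ independent mean
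zero vectors of norm at most $2$ does not exceed $C(q,\ga)n^{1/q}$. Next, for
any probability measure on $\R^d$ and $\epsilon\le1/2$, there is a set of at
most $Cd\epsilon^{-1}\ln(1/\epsilon)$ points of its support that meets every
half-space of measure at least $\epsilon$ (see \cite{HW}, \cite{BEHW}).

\begin{Proposition}\label{P2.1}
Let $X\in{\mathcal X}(d,q,\ga)$, $1<q\le2$, and let $1\le n\le d$ be an
integer. There is a dictionary with $|\D|\le C^nd$ and
$\bt(\D,X)\ge c(q,\ga)n^{1/q'}d^{-1/2}$.
\end{Proposition}
\begin{proof}
Take $g_1,\dots,g_{2d}$ from Lemma \ref{L2.1} and put
$b:=cn^{1/q'}(2d)^{-1/2}$ with a small $c\le1$. Under the measure
${\mathbb P}$ let $S$ be the sum of $n$ independent uniform choices from the
$4d$ signed elements $\pm g_j$.

Fix $F$ with $\|F\|_{X^*}=1$ and $\max_j|F(g_j)|<b$. Take $x\in B_X$ with
$F(x)=1$ and write $x=\sum_jc_jg_j$, $\sum_jc_j^2\le1$. Define a second
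product measure ${\mathbb Q}$ as follows. Each summand equals
$(\operatorname{sign}c_j)g_j$ with probability $|c_j|(2d)^{-1/2}$, and with
the remaining probability it is chosen uniformly. The mean of a summand is
$x(2d)^{-1/2}$, and its density has $L_2$ norm at most $1+\sqrt2$. Therefore
$$
\E_{\mathbb P}(d{\mathbb Q}/d{\mathbb P})^2\le6^n,\qquad
\E_{\mathbb Q}\|S\|\le n(2d)^{-1/2}+Cn^{1/q}\le C'n^{1/q}.
$$
Let $Z:=F(S)-b\|S\|$. If $cC'\le1/2$, then
$\E_{\mathbb Q}Z\ge\frac12n(2d)^{-1/2}$. Also,
$Z\le nb\le n^{3/2}(2d)^{-1/2}$. Hence ${\mathbb Q}(Z>0)\ge(2\sqrt n)^{-1}$,
and the Cauchy inequality gives ${\mathbb P}(Z>0)\ge(4n6^n)^{-1}$.

So for each such $F$ the half-space $\{F>b\}$ has measure at least
$(4n6^n)^{-1}$ under the law of $S/\|S\|$ (we set $0/0:=0$). A set of
$C^nd$ points meets all these half-spaces. Together with the $g_j$ it forms
the required dictionary.
\end{proof}

Taking $n$ to be a small multiple of $(a-1)\ln d$ and using (\ref{1.1}), we
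obtain both lower bounds in Theorem \ref{T1.1} for $q>1$. For $q=2$ the upper
bounds follow from Theorem 2.4 of \cite{T1}, which states that
$\bt(d^a,\ell_2^d)^2\le2(a\ln d+\ln2)/d$, because in $\ell_2^d$ we have
$\rho(u)\le u^2/2$ and $\Delta=1-(1-\bt^2)^{1/2}$.

\section{Spaces generated by incoherent systems}

{\bf 3.1. The basic example.}
We first note that dimensions can be added at no cost. If
$X=X_0\oplus_q\ell_q^{\,d-d_0}$, then the projection onto $X_0$ has norm one
and maps dictionaries to dictionaries. Hence
\be\label{3.1}
\bt(N,X)\le\bt(N,X_0),\qquad\Delta(N,X)\le\Delta(N,X_0).
\ee

\begin{Lemma}\label{L3.1}
Suppose that an $M\times M$ matrix of rank at most $d$ has unit diagonal and
that its other entries have modulus at most $\mu\le1$. Then
$\bt_d(N)\le2\mu$ for $d\le N\le\mu M$.
\end{Lemma}
\begin{proof}
Let $v_1,\dots,v_M$ be the columns, and let $X_0$ be their span with the unit
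ball $\operatorname{conv}\{\pm v_j\}$. The coordinate functionals $F_i$ have
norm one on $X_0$. If $g=\sum_jc_jv_j$ with $\sum_j|c_j|\le1$, then
$|F_i(g)|\le|c_i|+\mu$. Thus $|F_i(g)|>2\mu$ for fewer than $1/\mu$ indices
$i$. For a dictionary with at most $\mu M$ elements some $F_i$ is therefore
bounded by $2\mu$ on the whole dictionary. It remains to use (\ref{3.1}).
\end{proof}

Random systems of polynomial size have coherence of order $(\ln d/d)^{1/2}$
and give nothing beyond the Euclidean bound. Algebraic systems are known to
do better. We use dual BCH codes. Let $d=2^e-1$ and $k\le d/2$. Let $\Omega$
be the set of polynomials $\omega(x)=\sum_{i=1}^kb_ix^{2i-1}$ over the field
with $2^e$ elements, so that $|\Omega|=(d+1)^k$. Define unit vectors
$$
v_\omega:=d^{-1/2}\bigl((-1)^{\operatorname{Tr}\omega(x)}\bigr)_{x\ne0}\in\R^d.
$$
The Weil--Carlitz--Uchiyama bound states that
$|\sum_x(-1)^{\operatorname{Tr}\omega(x)}|\le(2k-2)2^{e/2}$ for
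$\omega\ne0$ (see \cite{MS}, Ch. 9). It implies
\be\label{3.2}
|\<v_\omega,v_{\omega'}\>|\le\mu:=2kd^{-1/2},\qquad\omega\ne\omega'.
\ee
By the BCH bound, any $2k$ coordinates of $\sqrt d\,v_\omega$ are independent
uniform signs under the uniform measure $\pi$ on $\Omega$. So the Khintchine
inequality gives
\be\label{3.3}
\|\<v_\omega,x\>\|_{L_{2k}(\pi)}\le(2k/d)^{1/2}|x|,\qquad x\in\R^d.
\ee

\begin{Proposition}\label{P3.1}
For $d\le N\le d^a$ we have $\bt_d(N)\le Cad^{-1/2}$ with an absolute
constant $C$.
\end{Proposition}
\begin{proof}
Use the above system in dimension $d_0=2^e-1\in[d/2,d]$ with
$k:=\lceil2a\rceil+1$. If $\mu\ge1/2$ there is nothing to prove. Otherwise
$\mu|\Omega|\ge(d_0+1)^{k-1}\ge d^a$, and Lemma \ref{L3.1} applies to the
Gram matrix.
\end{proof}

This completes the proof of Theorem \ref{T1.1} for $q=1$.

\medskip
{\bf 3.2. Projections of polytopes.}
We count bodies generated by subsets of an almost orthogonal system. This
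device was used by Pisier \cite{Pi2}.

\begin{proof}[Proof of Theorem \ref{T1.2}]
Let $N:=\lfloor d^a\rfloor$. Take the system $\{v_\omega\}$ in
$\R^{d_0}\subset\R^d$ with $k:=\lceil8a\rceil$, so that
$M:=|\Omega|\ge N^4$. We may assume that $\mu<1$. For $S\subset\Omega$ let
$K_S$ be the convex hull of $\mu B_2^d$ and the points $\pm v_\omega$,
$\omega\in S$. If $\omega\notin S$, then $|\<v_\omega,\cdot\>|\le\mu$ on
$K_S$. Consequently, $K_S\subset P\subset x+\Lambda K_S$ with $\Lambda<1/\mu$
implies
$$
S=\{\omega:\ v_\omega\in P\ \text{and}\ -v_\omega\in P\}.
$$
It suffices to show that not all $2^M$ sets $S$ arise in this way.

Each $P$ under consideration has the form
$\{x:\ \exists y\in\R^N,\ Vy\le b-Ux\}$ with $3N$ inequalities. By the
Carath\'eodory theorem and Cramer's rule, the signs of the minors of the
matrix $(V,b-Ux)$ determine whether $x\in P$. For the $2M$ points
$\pm v_\omega$ we get at most $M2^{4N+2}$ polynomials, of degree at most
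$N+1$, in the at most $9N^2$ entries of $U,V,b$. It is known that $L$
polynomials of degree at most $D$ in $n$ variables have at most $(CDL)^n$
sign patterns, zeros included (see \cite{PR}). So the number of sets $S$ that
arise is at most $\exp(CN^2(N+\ln M))$. For large $d$ this is less than
$2^M$.
\end{proof}

{\bf 3.3. Dictionaries of arbitrary cardinality.}
In the worst case the obstruction from Lemma \ref{L3.1} is essentially the
only one. Let $N^*(d,\mu)$ be the largest size $M$ of a matrix as in that
lemma. A relative of the second statement below, with perturbed triangular
matrices, appears in \cite{Mi}.

\begin{Proposition}\label{P3.2}
Let $\mu\le1/2$ and $N^*:=N^*(d,\mu)$. Then $\bt_d(N)\le2\mu$ for
$d\le N\le\mu N^*$, and $\bt_d(N)\ge\mu/2$ for $N\ge3dN^*\ln(5/\mu)$.
\end{Proposition}
\begin{proof}
Only the second statement needs a proof. Take a $(\mu/2)$-net of the unit
sphere of $X^*$ with at most $(5/\mu)^d$ elements. For each $F$ in the net
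choose $x_F\in B_X$ with $F(x_F)=1$. Join distinct $F$ and $F'$ by an edge if
$|F(x_{F'})|>\mu$ or $|F'(x_F)|>\mu$. Independent sets of this graph have at
most $N^*$ elements. By Tur\'an's theorem any $n$ vertices span at least
$\frac n2(n/N^*-1)$ edges. Hence some $x_{F'}$ satisfies $|F(x_{F'})|>\mu$
for at least $n/(2N^*)$ of these vertices $F$. Put $x_{F'}$ into the
dictionary, delete those $F$, and repeat. The net is exhausted after at most
$3dN^*\ln(5/\mu)$ steps.
\end{proof}

\section{Smooth spaces without good dictionaries}

In this section we prove the upper bounds of Theorem \ref{T1.1} for $1<q<2$.
Put $p:=q'>2$. Constants may depend on $a$ and $q$, and $d$ is large. Our
norm will satisfy
\be\label{4.1}
\|x+y\|^q+\|x-y\|^q\le2\|x\|^q+2\|y\|^q,
\ee
which implies $\rho(u)\le(1+u^q)^{1/q}-1\le u^q/q$. Inequality (\ref{4.1})
holds in $\ell_q$ and passes to $\ell_q$-sums. In view of (\ref{3.1}), after
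doubling $a$ we may assume that $d=2^e-1$. Set
$$
N:=d^a,\quad\alpha:=\frac{\min(1,p-2)}{16},\quad k:=\lceil a/\alpha\rceil,
\quad\eta_0:=d^{-1/8},\quad M:=\lceil d^{a+2}\rceil .
$$
We use the system $\{v_\omega\}$ with this $k$.

\medskip
{\bf 4.1. A random subsystem.}
A smooth ball that contains the vectors of the system must contain many
normalized sums of them, and coherence alone does not control these sums. We
gain the missing control by passing to a random subsystem.

Let ${\mathcal M}$ be the convex set of probability measures $\nu\le4N\pi$ on
$\Omega$. For $\nu\in{\mathcal M}$ put
$$
\phi_\nu:=\sqrt d\sum_{\omega}\nu(\omega)v_\omega,\qquad
z(\omega,\nu):=\sqrt d\sum_{\omega'\ne\omega}\nu(\omega')
\<v_\omega,v_{\omega'}\>.
$$
By (\ref{3.2}), $z(\omega,\nu)$ is the integral with respect to $\nu$ of a
function bounded by $2k$. Also,
\be\label{4.2}
|\<\phi_\nu,v_\omega\>-z(\omega,\nu)|\le4Nd^{1/2-k}\le\eta_0/4.
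\ee
The H\"older inequality and (\ref{3.3}) give
\be\label{4.3}
|\phi_\nu|\le(4N)^{1/(2k)}\sqrt{2k}\le d^\alpha .
\ee
Using (\ref{3.3}) again, with $x=\phi_\nu$, we get from the Markov inequality
\be\label{4.4}
\pi\{\omega:|z(\omega,\nu)|\ge\eta_0/2\}
\le(4\sqrt{2k}\,d^{\alpha-3/8})^{2k}\le d^{-k/2}.
\ee
We call the numbers $\eta=2^i\eta_0\le2k$, $i=0,1,\dots$, levels.

\begin{Lemma}\label{L4.1}
There are distinct $\omega_1,\dots,\omega_M\in\Omega$ such that the vectors
$v_l:=v_{\omega_l}$ span $\R^d$ and have the following properties.

(i) If an intersection of at most $2N$ closed half-spaces contains at least
half of all $v_\omega$, then it contains some $v_l$.

(ii) For every $\nu\in{\mathcal M}$ and every level $\eta$, the number of
$l$ with $|z(\omega_l,\nu)|\ge\eta$ is at most $C\eta^{-2}\ln d$.
\end{Lemma}

Property (ii) is an analog of Chang's lemma \cite{Ch}. Its proof combines an
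entropy increment argument, of the kind used in \cite{Le}, with the counting
idea of Kleitman and Winston \cite{KW}.

\begin{proof}
Choose the $\omega_l$ independently according to $\pi$. Since $k\ge16a$, they
are distinct with probability $1-o(1)$. Intersections of $2N$ half-spaces
have Vapnik--Chervonenkis dimension $O(dN\ln N)=o(M)$ (see \cite{BEHW}).
Hence, with probability $1-o(1)$, the empirical measure of every such set
differs from its $\pi$-measure by less than $1/4$. This gives (i). By
$4$-wise independence and the Paley--Zygmund inequality, a hyperplane through
the origin has measure at most $2/3$. So the $v_l$ span $\R^d$.

Fix a level $\eta$ and put $n:=\lceil32k^2\eta^{-2}\ln(4N)\rceil$. Let $S$ be
a set of indices equipped with signs $\varepsilon_l$. Denote by $\nu_S$ the
minimizer of the relative entropy $D(\cdot\,\|\pi)$ on the convex set
$$
\{\nu'\in{\mathcal M}:\ \varepsilon_lz(\omega_l,\nu')\ge\eta\
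\text{ for all }l\in S\},
$$
provided this set is nonempty. The measure $\nu_S$ depends only on the signs
and on the $\omega_l$ with $l\in S$.

Suppose that for some $\nu\in{\mathcal M}$ the set
$L:=\{l:|z(\omega_l,\nu)|\ge\eta\}$ has more than $2n$ elements. Let
$\varepsilon_l$ be the sign of $z(\omega_l,\nu)$. Start with $S=\emptyset$.
As long as some $l\in L$ satisfies $\varepsilon_lz(\omega_l,\nu_S)<\eta/2$,
replace $S$ by $S':=S\cup\{l\}$. All the convex sets that occur contain
$\nu$. At each step $\|\nu_{S'}-\nu_S\|_1\ge\eta/(4k)$. The Pythagorean
inequality for entropy projections \cite{Cs} and the Pinsker inequality give
$$
D(\nu_{S'}\|\pi)-D(\nu_S\|\pi)\ge D(\nu_{S'}\|\nu_S)\ge\frac{\eta^2}{32k^2}.
$$
On ${\mathcal M}$ the relative entropy is at most $\ln(4N)$, so the process
stops with $|S|\le n$. At that moment at least $n$ indices $l\notin S$
satisfy $|z(\omega_l,\nu_S)|\ge\eta/2$.

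The last event does not involve $\nu$. There are at most $(2M+1)^n$ signed
sets $S$ and at most $M^n$ choices of $n$ further indices. Condition on
$\omega_l$, $l\in S$, and apply (\ref{4.4}) to $\nu_S$. We find that the
probability of the event is at most $(3M^2d^{-k/2})^n\le1/d$. Since there are
$O(\ln d)$ levels, (ii) holds with probability $1-o(1)$.
\end{proof}

{\bf 4.2. The norm.}
Let $\|\cdot\|_A$ be the norm with the unit ball
$\operatorname{conv}\{\pm v_l\}$. Its dual norm is
$[\psi]:=\max_l|\<\psi,v_l\>|$. We interpolate between $\|\cdot\|_A$ and the
Euclidean norm by a variant of the real method. For $\tau>0$ define
$$
H_\tau(x):=\min_{x=x_1+x_2}\Bigl(\|x_1\|_A+\frac{|x_2|^2}{2\tau}\Bigr)
=\max_{[\psi]\le1}\Bigl(\<\psi,x\>-\frac{\tau|\psi|^2}{2}\Bigr),
$$
$$
\|x\|^q:=\int_0^\infty H_\tau(x)\tau^{q-2}\,d\tau .
$$
The integral converges because $1<q<2$. It is an even convex function of $x$,
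positive for $x\ne0$. It is homogeneous of degree $q$, since
$H_\tau(\la x)=\la H_{\tau/\la}(x)$ for $\la>0$. Hence $\|\cdot\|$ is a norm.
Let $X$ be the resulting space. The triangle inequality and the parallelogram
law give $H_\tau(x+y)+H_\tau(x-y)\le2H_\tau(x)+2H_\tau(y)$, and (\ref{4.1})
follows.

\begin{Lemma}\label{L4.2}
The number $\|v_l\|$ depends only on $q$. For all $\psi,y\in\R^d$ and all $l$
\be\label{4.5}
\|\psi\|_{X^*}\le2[\psi]^{1-2/p}|\psi|^{2/p},
\ee
\be\label{4.6}
\|v_l+y\|^q\ge\|v_l\|^q-C|\<v_l,y\>|+\tfrac14\|y-\<v_l,y\>v_l\|^q .
\ee
\end{Lemma}
\begin{proof}
Let $\|x\|\le1$ and $[\psi]=1$. Since $H_\tau(x)$ is nonincreasing in $\tau$,
we have $H_\tau(x)\le\tau^{1-q}$. Thus
$\<\psi,x\>\le\tau^{1-q}+\tau|\psi|^2/2$. The choice $\tau=|\psi|^{-2/q}$ and
homogeneity give (\ref{4.5}).

For $x=v_l$ the maximum in the definition of $H_\tau$ is attained at
$h_\tau v_l$, where $h_\tau:=\min(1,1/\tau)$. So
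$H_\tau(v_l)=h_\tau-\tau h_\tau^2/2$, which proves the first claim.

Write $y^\perp:=y-\<v_l,y\>v_l$. If $[\psi]\le1$, then $[\psi^\perp]\le2$ and
$\<\psi^\perp,v_l\>=0$. As $\mu\le1/2$, we get
$[h_\tau v_l+\psi^\perp/4]\le1$. Testing $H_\tau(v_l+y)$ with this vector and
maximizing over $\psi$, we obtain
$$
H_\tau(v_l+y)\ge H_\tau(v_l)+h_\tau\<v_l,y\>+\tfrac14H_\tau(y^\perp).
$$
Integration gives (\ref{4.6}).
\end{proof}

\begin{Lemma}\label{L4.3}
For every $\nu\in{\mathcal M}$ we have
$\|\phi_\nu\|_{X^*}\le C_*(\ln d)^{1/p}$, where $C_*=C_*(a,q)$.
\end{Lemma}
\begin{proof}
Put $z_l:=z(\omega_l,\nu)$. For each level $\eta$ let
$$
L_\eta:=\{l:\eta\le|z_l|<2\eta\},\qquad
\psi_\eta:=\sum_{l\in L_\eta}z_lv_l .
$$
By Lemma \ref{L4.1}(ii), $|L_\eta|\le C\eta^{-2}\ln d\le1/\mu$. Hence
(\ref{3.2}) gives $[\psi_\eta]\le4\eta$ and
$|\psi_\eta|^2\le8\eta^2|L_\eta|\le C\ln d$. Since $p>2$ and $\eta\le2k$,
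inequality (\ref{4.5}) yields
$$
\sum_\eta\|\psi_\eta\|_{X^*}\le C(\ln d)^{1/p}\sum_\eta\eta^{1-2/p}
\le C'(\ln d)^{1/p}.
$$
For the remainder $\psi:=\phi_\nu-\sum_\eta\psi_\eta$ we have
$|\psi|\le2d^\alpha$ by (\ref{4.3}). By (\ref{4.2}),
$$
[\psi]\le2\eta_0+\mu\sum_\eta2\eta|L_\eta|
\le2\eta_0+Cd^{-3/8}\ln d\le3\eta_0 .
$$
So $\|\psi\|_{X^*}\le Cd^{-(p-2)/(8p)+2\alpha/p}\le C$ by the choice of
$\alpha$.
\end{proof}

{\bf 4.3. Completion of the proof of Theorem \ref{T1.1}.}
Put $b:=C_*(\ln d)^{1/p}d^{-1/2}$. For any $g\in B_X$ the set
$\{\omega:\<v_\omega,g\>>b\}$ has measure less than $1/(4N)$. Indeed,
otherwise the uniform measure $\nu$ on this set would belong to
${\mathcal M}$ and satisfy $\<\phi_\nu,g\>>b\sqrt d$, contrary to Lemma
\ref{L4.3}.

Let $|\D|\le N$. We may assume that the elements of $\D$ have norm one. At
least half of all $v_\omega$ satisfy $|\<v_\omega,g\>|\le b$ for every
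$g\in\D$. By Lemma \ref{L4.1}(i) some $v_l$ does so. The functional
$\<v_l,\cdot\>$ has norm at least $1/\|v_l\|$, and therefore
$\bt(\D,X)\le Cb$.

Further, $\|g-\<v_l,g\>v_l\|\ge1/2$ for $g\in\D$. So (\ref{4.6}) gives, for
all real $\la$,
$$
\|v_l-\la g\|^q\ge\|v_l\|^q-Cb|\la|+|\la|^q/16\ge\|v_l\|^q-C'b^p .
$$
Thus $\Delta(\D,X)\le Cb^p\le C'd^{-q'/2}\ln d$. Theorem \ref{T1.1} is
proved.

\section{Dictionaries with small redundancy}

It remains to prove the upper bound in Theorem \ref{T1.3}. By Proposition
\ref{P3.1} we may assume that $d$ is large and that $N-d\le cd$ with a small
absolute $c>0$. All constants in this section are absolute.

We use Gluskin's random spaces \cite{Gl}. Let $M:=d^3$, and let $\Gamma$ be
the $d\times M$ matrix with independent Gaussian columns $v_i\sim N(0,I/d)$.
Put $B_X:=\operatorname{conv}\{\pm v_i\}$. With probability $1-o(1)$ we have
$|v_i|\le2$ for all $i$ and $M^{-1}\Gamma\Gamma^T\succeq I/(4d)$, so that
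\be\label{5.1}
(2\sqrt d)^{-1}B_2^d\subset B_X\subset2B_2^d .
\ee

An $M\times d$ matrix $A$ with columns $a_j$ is called admissible if
$\sum_j\|a_j\|_1^2\le d$. For such a matrix we write
$$
G:=\Gamma A,\qquad e(A,t):=t\tr(GG^T+tI)^{-1}.
$$
The quantity $e(A,t)$ is a smoothed count of the singular values of $G$ below
$\sqrt t$. The main step is to show that no choice of $A$ removes the small
singular values.

\begin{Proposition}\label{P5.1}
There are $c_0,C_0>0$ such that for
$C_0d^{2/3}(\ln d)^{1/3}\le m\le c_0d$, with probability $1-o(1)$, every
admissible $A$ satisfies $e(A,m^2/d^2)\ge c_0m$.
\end{Proposition}

As in \cite{Ti} and \cite{Fr}, sparse matrices $A$ are treated by a union
bound. We reduce the general case to the sparse one by deleting entries one
at a time under a few linear constraints, in the manner of Beck and Fiala
\cite{BF}.

\medskip
{\bf 5.1. Sparse coefficient matrices.}
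We use Gaussian concentration and a theorem of Szarek (\cite{Sz2}, Theorem
1.2). It states that if $Y$ is a $d\times d$ matrix with independent
$N(0,1/d)$ entries and $h\le d/2$, then, with probability at least
$1-Ce^{-ch^2}$, the $h$ smallest singular values of $Y$ are at most $Ch/d$.

\begin{Lemma}\label{L5.1}
There are $c_1\in(0,1)$ and $C_1$ such that for $d\le n_1\le d^2$ the
following holds with probability $1-o(1)$. Let $A$ be any admissible matrix
with at most $n_1$ nonzero entries, let $d^{-2}\le t\le1$, and let $r$ be an
integer with $C_1(n_1\ln d)^{1/2}\le r\le d/2$. If $e(A,t)\le c_1r$, then
\be\label{5.2}
t\le C_1r^2/d^2
\ee
and, for every set $J$ of at most $r$ indices,
\be\label{5.3}
\sum_{i\in J}\<(GG^T+tI)^{-1}v_i,v_i\>\le\frac{C_1r^2}{td}.
\ee
\end{Lemma}
\begin{proof}
Round $t$ and the entries of $A$ toward zero to multiples of $d^{-10}$. By
(\ref{5.1}) this changes the quadratic form $GG^T+tI$ by a factor $1+o(1)$.
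For given $r$ there are at most $\exp(C(n_1+r)\ln d)$ rounded triples
$(A,t,J)$. So it suffices to show that for fixed $A,t,r,J$ the implication
fails with probability at most $Ce^{-cr^2}$.

Let $s_1,\dots,s_d$ be the singular values of $A$. Put
$$
w:=td/r,\qquad\ell:=\sum_j\frac{w}{w+s_j^2}.
$$

{\it Case $\ell\ge r$.} We show that $e(A,t)\ge cr$ outside an event of the
required probability. We have $GG^T=Y\operatorname{diag}(s_j^2)Y^T$ with $Y$
as above. Hence $GG^T\preceq YD^2Y^T$, where
$D^2:=\operatorname{diag}(w+s_j^2)$. The matrix $\Theta:=\sqrt w\,D^{-1}$ has
operator norm at most one, and $\|\Theta\|_F^2=\ell\ge r$.

Let $h:=\lfloor cr\rfloor$ with a small $c$. Let $Z$ be the span of the right
singular vectors of $Y$ that belong to its $h$ smallest singular values. By
Szarek's theorem we may assume that $|Yz|\le C(r/d)|z|$ on $Z$. By rotation
invariance, $Z$ is distributed as the range of a standard Gaussian
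$d\times h$ matrix $U$.

Outside an event of probability $e^{-dh/8}$ we have
$\|U\|_F\le\frac32\sqrt{dh}$. Then at most $h/4$ singular values of $U$
exceed $3\sqrt d$. By the usual net argument, all $h$ singular values of
$\Theta U$ are at least $\sqrt r/2$ with probability at least $1/2$. So the
$1$-Lipschitz function
$$
U\mapsto\Bigl(\sum_{i\le h}\bigl(\sqrt r/2-s_i(\Theta U)\bigr)_+^2\Bigr)^{1/2}
$$
has median zero. It is at most $\sqrt{hr}/8$ outside an event of probability
$e^{-hr/128}$. Then at most $h/4$ singular values of $\Theta U$ are below
$\sqrt r/4$.

It follows that $|\Theta z|^2\ge r|z|^2/(144d)$ on a subspace of $Z$ of
dimension at least $h/2$. For $z$ in this subspace and $x:=D^{-1}z$ we get
$$
|YDx|^2\le C(r/d)^2|z|^2\le C'(r/d)w|x|^2=C't|x|^2 .
$$
Thus $GG^T$ has at least $h/2$ eigenvalues not exceeding $C't$, and
$e(A,t)\ge cr$.

{\it Case $\ell<r$.} Since $\sum_js_j^2\le d$, convexity gives
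$\ell\ge dw/(1+w)$. Hence $w\le2r/d$, which implies (\ref{5.2}).

Let $P$ be the spectral projection of $AA^T$ for the eigenvalues that are at
least $w$. Put
$$
R_0:=(\Gamma PAA^T\Gamma^T+tI)^{-1}\succeq(GG^T+tI)^{-1}.
$$
Fewer than $2r$ of the numbers $s_j^2$ are below $w$, so
$t\tr R_0\le e(A,t)+2r$. The matrix $R_0^{1/2}\Gamma PA$ is a contraction,
and therefore
$$
\|R_0^{1/2}\Gamma P\|_F^2\le\sum_{s_j^2\ge w}s_j^{-2}\le\frac{2\ell}{w}
\le\frac{2r^2}{td}.
$$
The matrix $\Gamma(I-P)$ is independent of $R_0$. Let $P_J$ be the coordinate
projection. Given $R_0$, the norm $\|R_0^{1/2}\Gamma(I-P)P_J\|_F$ has mean at
most $(r\tr R_0/d)^{1/2}$, and it is a $(td)^{-1/2}$-Lipschitz function of
standard Gaussian variables. It exceeds its mean by $r(td)^{-1/2}$ with
probability at most $e^{-r^2/2}$. Outside this event, $e(A,t)\le r$ implies
$\|R_0^{1/2}\Gamma P_J\|_F\le5r(td)^{-1/2}$. This gives (\ref{5.3}).
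\end{proof}

\begin{Lemma}\label{L5.2}
With probability $1-o(1)$, for all $t>0$, all matrices
$0\preceq R\preceq I/t$, and all weights $0\le y_i\le1$ with
$\sum_iy_i\le d$, we have
$$
\sum_iy_i\<Rv_i,v_i\>\le18(\tr R+t^{-1}\ln d).
$$
\end{Lemma}
\begin{proof}
By convexity it suffices to consider indicators of sets $J$ with $|J|=d$. Let
$\Gamma_J$ be the corresponding submatrix. Its Frobenius distance from the
set of matrices of operator norm at most $3$ has median zero. So this
distance exceeds $3\sqrt{\ln d}$ with probability at most $d^{-9d/2}$. There
are at most $d^{3d}$ sets $J$. Thus, with probability $1-o(1)$, all of them
satisfy $\|R^{1/2}\Gamma_J\|_F\le3(\tr R)^{1/2}+3(t^{-1}\ln d)^{1/2}$.
\end{proof}

{\bf 5.2. Proof of Proposition \ref{P5.1}.}
We use small constants $\ka$, $\delta$, $c_0$, chosen in this order, with
$c_0\le\delta$. After that we choose a large $C_0$. Put
$$
t_0:=m^2/d^2,\quad n:=d^2/m,\quad s:=6\ln d,\quad n_1:=n+2d(s+5).
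$$
Fix $\Gamma$ for which (\ref{5.1}) and the conclusions of Lemmas \ref{L5.1}
and \ref{L5.2} hold. Suppose that an admissible $A$ has $e(A,t_0)<c_0m$, that
is, $\tr(GG^T+t_0I)^{-1}<c_0n$.

\smallskip
{\it Step 1: regularization.} Put $w_j:=\|a_j\|_1$,
$x_{ij}:=w_j|a_{ij}|$ and $\la_i:=\sum_jx_{ij}$. Then $\sum_i\la_i\le d$. For
$t\ge t_0$ define
$$
B:=t\Bigl(I+\ka\sum_i\la_iv_iv_i^T\Bigr),\qquad R:=(GG^T+B)^{-1},\qquad
T:=\tr(BR).
$$
Since $T=d-\tr(G^TRG)$, we have $t\tr R\le e(A,t)\le T\le d$. Fix the
smallest $t\ge t_0$ for which $T\le u:=\delta tn$. Then $t\le1$,
$u\ge\delta m$, and
\be\label{5.4}
t\tr R\le(c_0/\delta)u;\qquad T=u\quad\text{if}\quad t>t_0 .
\ee

From now on $t,u,B,w_j,\la_i$ are fixed. The matrix $A$ will change, and
$G,R,T,x_{ij}$ will change with it. Let
$$
B_0:=B,\quad B_1:=B/2,\quad B_2:=B-tI/2,\qquad f_\nu:=\ln\det(GG^T+B_\nu).
$$
The matrices $R_\nu:=(GG^T+B_\nu)^{-1}$ satisfy $R\preceq R_\nu\preceq2R$.
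From $y/2\le-\ln(1-y/2)\le y$, $y\in[0,1]$, we get
\be\label{5.5}
\tfrac12T\le f_0-f_1\le T,\qquad\tfrac12t\tr R\le f_0-f_2\le t\tr R .
\ee

\smallskip
{\it Step 2: deletion of entries.} We claim that $A$ can be turned into an
admissible matrix with at most $n_1$ nonzero entries in such a way that each
$f_\nu$ increases by an amount between $0$ and $\zeta u$. Here
$\zeta:=C\delta/\ka$, and we may assume that $\zeta\le1$.

Call an entry free if $0<x_{ij}\le1/s$. A move selects six free entries in
one column $a_j$ and adds to $a_j$ a vector $h\ne0$ supported on them. We
require that $|h_i|\le|a_{ij}|$ for all $i$ and that $h_i=-a_{ij}$ for some
$i$. Thus no sign is reversed and at least one entry vanishes. With
$g_j:=\Gamma a_j$ and $z:=\Gamma h$, we also require that
$\<R_\nu g_j,z\>=0$ for $\nu=0,1,2$, and that the move preserve $\|a_j\|_1$
and
$$
\Xi:=\sum_ie^{-s\la_i}\prod_j(1+sx_{ij}).
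$$
These are five homogeneous linear conditions on $h$. After scaling a nonzero
solution we obtain a move for any six free entries of a column.

Computing a $2\times2$ determinant, we see that the move multiplies
$\det(GG^T+B_\nu)$ by $1+(1-\<R_\nu g_j,g_j\>)\<R_\nu z,z\>$. Put
$\theta_j:=1-\<Rg_j,g_j\>\ge0$ and note that $\sum_j\theta_j=T$. The
increment of each $f_\nu$ lies between $0$ and $2\theta_j\<Rz,z\>$.

Next we bound the current row sums $\la_i':=\sum_jx_{ij}$. Initially
$\Xi\le M$, and $\Xi$ is preserved. Hence
$\sum_j\ln(1+sx_{ij})\le s\la_i+3\ln d$ for every $i$. An entry that has been
changed satisfies $sx_{ij}\le2$, so for it $\ln(1+sx_{ij})\ge sx_{ij}/2$. The
unchanged entries of row $i$ contribute at most $\la_i$ to $\la_i'$.
Therefore $\la_i'\le3\la_i+1$, and so $\la_i'\le3\la_i+\min(\la_i',1)$. Also,
$\sum_i\la_i'\le d$.

Assume inductively that so far each $f_\nu$ has increased by at most
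$\zeta u$. Then $T\le4u$ by (\ref{5.5}). Put
$b_j:=\sum_i|a_{ij}|\,|R^{1/2}v_i|$. The Cauchy inequality and Lemma
\ref{L5.2} give
$$
\sum_jb_j^2\le\sum_i\la_i'\<Rv_i,v_i\>
\le\frac{3T}{\ka t}+\frac{18(T+\ln d)}{t}\le\frac{Cu}{\ka t}.
$$
Hence $\sum_j\theta_j^{1/2}b_j\le Cu(\ka t)^{-1/2}$.

Suppose that the current matrix has $L>n_1$ nonzero entries. At most $ds$ of
them are not free. Let $L_j$ be the number of free entries in column $j$. The
sum of $L_j$ over the columns with $L_j\ge6$ is at least $L/2$. So one of
these columns satisfies
$$
\theta_j^{1/2}b_j/L_j\le Cu(\ka t)^{-1/2}L^{-1}.
$$
In this column select the six free entries with the smallest values of
$|a_{ij}|\,|R^{1/2}v_i|$. Then $|R^{1/2}z|\le6b_j/L_j$, and the move
increases each $f_\nu$ by at most $Cu^2/(\ka tL^2)$. The number $L$ strictly
decreases with every move. So the total increase before $L\le n_1$ is reached
is at most $Cu^2/(\ka tn)=C\delta u/\ka$. This closes the induction and proves
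the claim.

\smallskip
{\it Step 3: contradiction.} Now let $A,G,R,T$ refer to the final sparse
matrix. By (\ref{5.4}) and (\ref{5.5}),
\be\label{5.6}
T\le4u,\qquad t\tr R\le2(c_0/\delta+\zeta)u;\qquad
T\ge(1/2-\zeta)u\quad\text{if}\quad t>t_0 .
\ee
Put $r:=\lceil4u/c_1\rceil$. Then $e(A,t)\le c_1r$. Also,
$r\ge\delta m\ge C_1(n_1\ln d)^{1/2}$ if $C_0$ is large.

If $t=t_0$, then $u=\delta m$ and $r\le d/2$. So (\ref{5.2}) gives
$m^2\le C\delta^2m^2$, which is false for small $\delta$.

Let $t>t_0$. We claim that
\be\label{5.7}
T-t\tr R=\sum_i\ka t\la_i\<Rv_i,v_i\>\le C\sqrt\ka\,u .
\ee
If $r>d/2$, this holds because the sum is at most $4\ka d$. Otherwise put
$r':=\lceil\sqrt\ka\,r\rceil$. Every term of the sum is at most one, so the
indices of the $r'$ largest $\la_i$ contribute at most $r'$. The remaining
$\la_i$ are at most $d/r'$ and have sum at most $d$. They form a convex
combination of vectors $(d/r'){\bf 1}_J$ with $|J|\le r'$. By (\ref{5.3})
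they contribute at most $C_1\ka r^2/r'\le C_1\sqrt\ka\,r$. This proves
(\ref{5.7}).

Choose $\ka$ so that the right side of (\ref{5.7}) is less than $u/4$. Then
choose $\delta$ and $c_0$ so that $3\zeta+2c_0/\delta<1/4$. Now (\ref{5.7})
contradicts (\ref{5.6}). Proposition \ref{P5.1} is proved.

\medskip
{\bf 5.3. A lower bound for the atomic norm.}
We complete the proof of Theorem \ref{T1.3}. Let $k:=N-d$ and $m:=C_2k$ with
a large constant $C_2$. Our assumptions on $N$ place $m$ in the range of
Proposition \ref{P5.1}. Fix $\Gamma$ for which its conclusion and (\ref{5.1})
hold. Put $\tau:=d^3/m^2$.

Let $\D=\{g_1,\dots,g_N\}$ be a dictionary in $X$, with repetitions allowed.
Now $G$ denotes the $d\times N$ matrix with columns $g_j$. Let
$P=\operatorname{diag}(p_j)$ with $p_j>0$ and $\tr P=\tau$. The first $d$
columns of $(m/d)GP^{1/2}$ form a matrix $\Gamma A$ with an admissible $A$.
Each of the other $k$ columns lowers $\tr(I_d+GPG^T)^{-1}$ by at most one.
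Hence
\be\label{5.8}
\tr(I_N+P^{1/2}G^TGP^{1/2})^{-1}=k+\tr(I_d+GPG^T)^{-1}\ge c_0m .
\ee

Among such $P$ choose one that minimizes $\det(P^{-1}+G^TG)$. The minimum
exists because the determinant tends to infinity when some $p_j\to0$. Put
$Q:=(P^{-1}+G^TG)^{-1}$. The Lagrange condition is $Q_{jj}=\la p_j^2$ for all
$j$, with a common $\la$. By (\ref{5.8}),
$\la\tau=\sum_jQ_{jj}/p_j\ge c_0m$. For a Gaussian vector $\xi\sim N(0,Q)$ we
thus have
$$
\sigma:=\E\|\xi\|_1=(2\la/\pi)^{1/2}\tau\ge c(m\tau)^{1/2}.
$$

Since $Q\preceq P$, we have $\|Q^{1/2}x\|_1\le\sqrt\tau\,|x|$. By symmetry,
$\E\|\xi-z\|_1\ge\sigma$ for every $z$. By concentration, each of the events
$\|\xi\|_1\ge2\sigma$ and $\|\xi-z\|_1\le\sigma/2$ has probability at most
$e^{-cm}$. The $\ell_1$-ball of radius $3\sigma$ in the $k$-dimensional space
$\ker G$ has a $(\sigma/4)$-net with at most $25^k$ points. So, if $C_2$ is
large, then with probability at least $3/4$
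$$
\|G\xi\|_{A_1(\D)}=\min_{z\in\ker G}\|\xi-z\|_1>\sigma/4 .
$$
The covariance of $G\xi$ is $GQG^T\preceq I$. By Anderson's inequality the
same bound holds for a standard Gaussian vector in place of $G\xi$. We have
proved the following: with $\Lambda:=cd/\sqrt m$, for every dictionary of at
most $N$ elements the set $\Lambda A_1(\D)$ has measure at most $1/4$ under
$N(0,I/d)$.

Suppose that $\bt(\D,X)\ge2/\Lambda$ for one of these dictionaries. By
(\ref{5.1}), $A_1(\D)$ then contains a Euclidean ball of radius $cd^{-3/2}$.
Round the coordinates of the $g_j$ to multiples of $d^{-3}$ and call the
result $\D'$. For large $d$ we have
$2^{-1/2}A_1(\D)\subset A_1(\D')\subset2^{1/2}A_1(\D)$. So the set
$2^{-1/2}\Lambda A_1(\D')$ contains all the $v_i$ and has measure at most
$1/4$.

The possible sets $\D'$ form a nonrandom family of cardinality at most
$\exp(Cd^2\ln d)$. A fixed set of measure at most $1/4$ contains all the
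$v_i$ with probability at most $4^{-d^3}$. Therefore, with probability
$1-o(1)$,
$$
\bt(N,X)\le\frac2\Lambda\le C\frac{\sqrt{N-d}}{d}
\le C'\left(\frac{N-d}{Nd}\right)^{1/2}.
$$
Theorem \ref{T1.3} is proved.

\end{document}
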